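# Capacity per Dimension of Error-Resilient Subspace Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace associative memory stores patterns over $\{0,\dots,S-1\}$ that lie in a $k$-dimensional real subspace. It can hold $a^k$ patterns for some $a>1$. We ask how large $a$ can be when an adversary corrupts a fraction $p$ of the neurons and the number $n$ of neurons is unrestricted.

For $p\le 1/(50S)^2$ we prove that the exponent of the Hamming bound holds with $k$ in place of $n$. In this range, this determines the best $a$ exactly when recall may return a list of bounded size. The order $1/S^2$ is optimal: for $S\ge3$, patterns with one linear constraint per block exceed this value under list recall once $p$ passes a point asymptotic to $1/(2S^2)$. We also bound $a$ at higher noise. For binary patterns the result is the first McEliece–Rodemich–Rumsey–Welch (MRRW) bound, with length replaced by real rank.

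## I. Introduction

An associative memory has to store many patterns and recover each of them from a corrupted copy. Kumar, Salavati and Shokrollahi [2] showed that exponentially many patterns can be stored if they satisfy linear constraints over the reals. Salavati and Karbasi [1] added a learning rule and a multi-level architecture. Their capacity theorem [1, Thm. 3] gives a data set of rank $k$ with $a^k$ patterns, for some $a>1$.

That theorem counts patterns without regard to noise. Its generator matrix has at most $S-1$ nonzero entries per column, so some row has weight at most $(S-1)n/k$. This row and the zero vector are both patterns. When $k$ is proportional to $n$, a bounded number of well-placed errors therefore defeats every recall algorithm.

How large can $a$ be if a fraction $p$ of errors must be tolerated? Classical coding bounds are stated in terms of $n$, and they say nothing once $n/k$ is large. Over a finite field there is no loss at all, since a long linear code has $S^k$ words and large relative distance. We show that real constraints behave differently.

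1. **Low noise (Theorem 1).** For $p\le 1/(50S)^2$, no number of neurons achieves a larger exponent than the Hamming bound for length $k$. This is tight for recall with bounded lists.
2. **A transition (Theorem 2).** For $S\ge3$ there is a point $p_c\sim1/(2S^2)$ such that extra neurons increase the list-recall capacity exponentially for all $p_c<p<1-1/S$.
3. **Higher noise (Theorem 3).** A binary data set of real rank $k$ and relative distance $\delta<1/2$ obeys the first MRRW bound for length $k$. For every $S$, unique recall with $p\le1/4$ forces $a\le Se^{-p/16}$.

The upper bounds apply to every architecture, learning rule and recall algorithm. The lower bounds concern the data sets only, and we do not claim a neural decoder for them.

Section II states the problem and reviews earlier work. Section III studies the constraints that a large data set can satisfy. Sections IV–VI prove the three theorems, and Section VII lists open questions.

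## II. Problem Formulation

Neurons take states in $\mathcal S=\{0,\dots,S-1\}$, where $S\ge2$. A *data set* is a nonempty set $A\subseteq\mathcal S^n$. We write $\dim A$ for the dimension of its real affine hull. It is at most the rank of the pattern matrix.

We call $A$ *$(p,\ell)$-recallable* if every $y\in\mathcal S^n$ is within Hamming distance $pn$ of at most $\ell$ patterns. Any network that corrects all errors on $pn$ neurons stores a $(p,1)$-recallable set. For $\ell>1$, recall may return $\ell$ candidates. Errors are worst-case and may have any magnitude.

Let $C_\ell(k,p)$ be the largest size of a $(p,\ell)$-recallable set of rank at most $k$, over all lengths $n\ge k$. Define
$$a_\ell(p)=\limsup_{k\to\infty}C_\ell(k,p)^{1/k},\qquad a_\infty(p)=\sup_\ell a_\ell(p).$$
Logarithms are natural, and $h$ is the binary entropy function. For $0<p<1-1/S$ put
$$H(p)=h(p)+p\ln(S-1),\qquad I(p)=\ln S-H(p).$$
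The Hamming bound for length $k$ is $e^{kI(p)+o(k)}$.

### A. Related Works

Later subspace memories tolerate a linear number of random errors [3], or $n/\mathrm{polylog}\,n$ adversarial errors with efficient learning [4]. These are constructions, and they give no upper bound on $a$.

We know of two earlier bounds that depend on the rank and not on $n$. The first is Odlyzko's observation [5] that $k$ suitable coordinates determine a pattern, so $|A|\le S^k$. Near-extremal binary configurations are studied in [6], [7]. The second treats binary patterns as a spherical code, as in the work on graph ranks in [8], [9]. One can then apply the Kabatiansky–Levenshtein bound [10].

The spherical bound and the MRRW bound [11] were both improved in 2026, by OpenAI and, in the binary case, also by Alrabiah and Guruswami; see [12], [13]. For $n=k$ the new binary bounds are stronger than Theorem 3. Our contribution is the independence of $n$, and Section VI-A shows that it cannot be obtained from any bound on spherical codes.

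Several of our tools are borrowed. Lemma 1 is a one-sided version of the rescaling of Barthe [14] and Forster [15]. Lemma 2 is an inequality of Halász type [16]. Its proof combines Fourier analysis with the Brascamp–Lieb inequality, following Rudelson and Vershynin [17]; closely related inequalities appear in [18]. The three-term recurrence in Section VI comes from the spectral approach to the MRRW bound [19], [20]. We run it on polynomials restricted to the data set, and count these by standard monomials as in [21].

## III. Constraints of a Large Data Set

Let $w_1,\dots,w_N$ span $\mathbb R^m$, with $m\ge1$. We call the family *$\kappa$-spread* if deleting any nonempty set $T$ of its members lowers the rank by less than $\kappa|T|$.

**Lemma 1.** *For a $\kappa$-spread family there are an invertible matrix $G$ and weights $\mu_j\in(0,1]$ such that $v_j=Gw_j$ satisfy*
$$\sum_j\mu_jv_jv_j^\top=\mathrm{Id},\qquad c_j:=\mu_j\|v_j\|^2\le\kappa,$$
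*with $c_j=\kappa$ whenever $\mu_j<1$. In particular $\sum_jc_j=m$.*

*Proof.* Let $\nu(T)$ be the loss of rank on deleting $T$. Choose $\kappa'<\kappa$ with $\nu(T)\le\kappa'|T|$ for all $T$. For $t\in[0,\infty)^N$ put
$$M(t)=\sum_je^{-t_j}w_jw_j^\top,\qquad \Phi(t)=\ln\det M(t)+\kappa\sum_jt_j .$$
Select a basis $E$ greedily, in order of increasing $t_j$. For each $s\ge0$, exactly $\nu(\{j:t_j>s\})$ of its members have $t_j>s$. Integrating over $s$ gives $\sum_{j\in E}t_j\le\kappa'\sum_jt_j$.

Keeping only the terms of $M(t)$ indexed by $E$, we get $\Phi(t)\ge(\kappa-\kappa')\sum_jt_j-O(1)$. So $\Phi$ has a minimizer $t$. Set $\mu_j=e^{-t_j}$ and $G=M(t)^{-1/2}$. Then $\partial_j\Phi=\kappa-c_j$ is nonnegative, and it vanishes if $t_j>0$. ∎

The next lemma shows that few words come close to satisfying a spread system of constraints.

**Lemma 2.** *Let $v_j$ be as in Lemma 1, with $\kappa\le1/2$. Let $\gamma_j\ge1$, $\sigma\ge0$ and $b\in\mathbb R^m$. The number of $y\in\mathcal S^N$ with $\|\sum_j\gamma_jy_jv_j-b\|^2\le\sigma^2m$ is at most*
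$$S^{N-m}\,(5\sqrt\kappa+12\sigma)^m .$$

*Proof.* We may assume $\sigma>0$, since the case $\sigma=0$ follows by a limit. Let $\varphi$ be the characteristic function of the uniform law on $\mathcal S$. We claim that
$$|\varphi(t)|^{-2}\ge1+S^2t^2/16\qquad(|t|\le\pi).\tag{1}$$
Put $x=|t|/2$, so that $|\varphi(t)|=|\sin Sx|/(S\sin x)$. The series $\ln(x/\sin x)=x^2/6+\cdots$ has nonnegative coefficients. For $x<\pi/S$ this gives
$$\ln|\varphi|^{-2}\ge(S^2-1)x^2/3\ge S^2x^2/4 .$$
For $\pi/S\le x\le\pi/2$ we have $|\varphi|^{-2}\ge4S^2x^2/\pi^2\ge1+S^2x^2/4$. This proves (1).

For $0<c\le1/2$, Bernoulli's inequality now yields
$$\int_{-\pi}^{\pi}|\varphi|^{1/c}\,dt\le\int_{\mathbb R}\frac{dt}{1+S^2t^2/(32c)}=\frac{\pi\sqrt{32c}}{S}.\tag{2}$$

Let $g$ be a standard Gaussian vector in $\mathbb R^m$. The indicator of $\|z\|^2\le\sigma^2m$ is at most $e^{m/2}e^{-\|z\|^2/2\sigma^2}=e^{m/2}\,\mathbb E\,e^{i\langle g,z\rangle/\sigma}$. Hence the fraction of words being counted is at most
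$$e^{m/2}\,\mathbb E\prod_j\big|\varphi(\gamma_j\langle g,v_j\rangle/\sigma)\big|.\tag{3}$$

We use the Gaussian form of the geometric Brascamp–Lieb inequality [22]. If unit vectors $e_j$ and numbers $c_j>0$ satisfy $\sum c_je_je_j^\top=\mathrm{Id}$, then for nonnegative measurable $f_j$,
$$\mathbb E\prod_jf_j(\langle g,e_j\rangle)^{c_j}\le\prod_j\big(\mathbb Ef_j(g_1)\big)^{c_j}.$$
Omit the zero vectors $v_j$, whose factors in (3) equal one. Take $e_j=v_j/\|v_j\|$ and $f_j(t)=|\varphi(s_jt)|^{1/c_j}$, where $s_j=\gamma_j\|v_j\|/\sigma\ge\sqrt{c_j}/\sigma$.

By unimodality, the density of $s_jg_1$ modulo $2\pi$ is at most $1/(2\pi)+1/(s_j\sqrt{2\pi})$. With (2) this gives
$$\mathbb Ef_j(g_1)\le(\sqrt{8\kappa}+4\sqrt\pi\,\sigma)/S .$$
The lemma follows from $\sum c_j=m$, $\sqrt{8e}<5$ and $4\sqrt{\pi e}<12$. ∎

For $B\subseteq\mathcal S^N$ and a set $T$ of coordinates, let $B_T$ be the projection of $B$ to $T$. Put
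$$\nu(T)=|T|-\dim B_T .$$
This is the number of independent constraints supported in $T$. Write the affine hull of $B$ as $\{x:Wx=b\}$, with $W$ of full row rank. Deleting the columns in $T$ lowers the rank of $W$ by exactly $\nu(T)$.

Call coordinates $i\ne j$ *twins* if $x_i=x_j$ throughout $B$, or $x_i=S-1-x_j$ throughout $B$.

**Lemma 3.** *Let $0<\eta\le1/(400S)$, and let $B\subseteq\mathcal S^N$ have no constant coordinate and no twins. Suppose that, for every $c$, each affine subspace of codimension $c$ in the affine hull of $B$ contains at most $(Se^{-\eta})^{-c}|B|$ points of $B$. Then $\nu(T)<|T|/200$ for every nonempty $T$.*

*Proof.* The hypothesis, applied to the fibers of the projection to $T$, gives
$$|B_T|\ge(Se^{-\eta})^{\dim B_T}.\tag{4}$$

We first show that $\nu(T)=0$ when $|T|\le200$. Otherwise take a minimal such $T$ with $\nu(T)>0$, and write $|T|=t+1$. No coordinate is constant, so $t\ge1$. One coordinate of $T$ is an affine function $f$ of the other $t$. By minimality, all $t$ coefficients are nonzero and these $t$ coordinates satisfy no constraint. By (4), $f$ takes values in $\mathcal S$ on a fraction at least $e^{-\eta t}>1-1/(2S)$ of $\mathcal S^t$.

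If $t=1$, then $f$ permutes $\mathcal S$. It is thus the identity or the reflection, and we have twins. If $t\ge2$, fix all but two variables. On the remaining $S^2$ points $f$ takes at least $2S-1$ values, of which at least $S-1$ lie outside $\mathcal S$. The fraction is then at most $1-(S-1)/S^2\le1-1/(2S)$. Both cases are contradictory.

Now let $T$ be a minimal nonempty set with $\nu(T)\ge|T|/200$. Then $|T|>200$, and removing one element shows that $\nu(T)<|T|/200+1<|T|/100$. So the columns of a constraint matrix for $B_T$ are $1/100$-spread. Lemma 2 with $\sigma=0$ and $\gamma_j=1$ gives
$$|B_T|\le S^{\dim B_T}\,2^{-\nu(T)}.$$
Together with (4), this yields $\nu(T)\ln2\le\eta|T|\le|T|/800$, a contradiction. ∎

## IV. Pattern Retrieval Capacity at Low Noise

Our lower bounds use the standard random selection argument for list decoding [23].

**Lemma 4.** *Let $0<\epsilon<R$. Suppose every ball of radius $pn$ contains at most a fraction $e^{-Rn}$ of $D\subseteq\mathcal S^n$. Then $D$ has a $(p,\ell)$-recallable subset of size at least $\lfloor e^{(R-\epsilon)n}\rfloor/\ell$, where $\ell=\lceil(\ln S)/\epsilon\rceil$.*

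*Proof.* Draw $\lfloor e^{(R-\epsilon)n}\rfloor$ independent uniform points of $D$. The probability that some ball receives $\ell+1$ draws is at most $S^ne^{-\epsilon n(\ell+1)}<1$. If no ball does, then also no point is drawn more than $\ell$ times. ∎

Taking $D=\mathcal S^k$ and $R=I(p)$ shows that $a_\infty(p)\ge e^{I(p)}$. At low noise, longer patterns do no better.

**Theorem 1.** *Let $S\ge2$ and $0<p\le1/(50S)^2$. There is $K=K(S,p)$ such that, for all $n,k,\ell\ge1$, every $(p,\ell)$-recallable $A\subseteq\mathcal S^n$ with $\dim A\le k$ satisfies*
$$|A|\le\ell\,\exp\big(kI(p)+Kk^{2/3}\big).$$
*Consequently $a_\infty(p)=e^{I(p)}$.*

The proof packs balls into the set of words that nearly satisfy the constraints. By Lemma 2, that set has at most $S^k$ elements.

*Proof.* Since $|A|\le S^k$, we may assume that $k$ is large. Implied constants depend only on $S$ and $p$. Write $I=I(p)$ and $\eta=H(p)$. The function $H$ is increasing and $H(p)\le p\ln(eS/p)$, so
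$$\eta\le\frac{9+3\ln S}{2500S^2}\le\frac1{400S}.$$

*Step 1: a dense subset.* Choose a nonempty $B\subseteq A$ maximizing $|B|e^{-I\dim B}$, and let $d=\dim B$. It suffices to prove
$$|B|\le\ell\,e^{dI+O(k^{2/3})}.\tag{5}$$
This is trivial for $d=0$, so let $d\ge1$. By maximality, an affine subspace of codimension $c$ in the hull of $B$ contains at most $e^{-cI}|B|$ points of $B$.

Delete the constant coordinates of $B$, and keep one coordinate from each class of twins. This is an affine isomorphism on the hull, and we now regard $B$ as a subset of $\mathcal S^N$. Let $\omega_j$ be the size of the $j$th class divided by $n$, so $\sum\omega_j\le1$.

Every $y\in\mathcal S^N$ extends to a word of length $n$ by copying, reflecting and restoring the constants. Its relative distance from $x\in B$ is then
$$d_\omega(x,y)=\sum_j\omega_j\mathbf 1[x_j\ne y_j].$$
Hence each $y$ satisfies $d_\omega(x,y)\le p$ for at most $\ell$ patterns $x\in B$.

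*Step 2: normalized constraints.* Let $m=N-d$. Lemma 3 gives $m<N/200$, so $N\le2k$. If $m\ge1$, it also shows that the columns of the constraint matrix are $1/200$-spread. Apply Lemma 1 to them. Then $\sum_jx_jv_j$ is constant on $B$, and the set $J_1=\{j:\mu_j<1\}$ satisfies
$$|J_1|\le200m,\qquad\sum_{j\notin J_1}\|v_j\|^2\le m.$$
If $m=0$, take $J_1=\emptyset$ and all $v_j=0$.

Let $J=J_1\cup\{j:\omega_j>k^{-2/3}\}$ and $N'=N-|J|$. Then
$$N'\ge d-200m-k^{2/3}.\tag{6}$$

*Step 3: noise outside $J$.* Put $p_1=p-k^{-1/3}\ge p/2$. Given $x\in B$, form $Y$ as follows. Independently for each $j\notin J$, with probability $p_1$ replace $x_j$ by a uniformly chosen different symbol. With $u=1-p_1S/(S-1)\ge(S-1)/S$, we have for $j\notin J$
$$\mathbb EY_j=ux_j+(1-u)\frac{S-1}2,\qquad\operatorname{Var}Y_j\le p_1(S-1)^2.$$

Let $\gamma_j=1$ on $J$ and $\gamma_j=1/u$ elsewhere, and put $Z(y)=\sum_j\gamma_jy_jv_j$. The mean $b=\mathbb EZ(Y)$ is the same for all $x\in B$, and
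$$\mathbb E\|Z(Y)-b\|^2\le pS^2m\le m/2500 .$$
Let $\Omega=\{y\in\mathcal S^N:\|Z(y)-b\|^2\le m/900\}$. Lemma 2 gives
$$|\Omega|\le S^d\Big(\frac5{\sqrt{200}}+\frac{12}{30}\Big)^m\le S^de^{-m/4},\tag{7}$$
and this also holds for $m=0$.

*Step 4: counting.* Let $F$ be the number of changed coordinates. There are three bad events.

- By Markov's inequality, $Y\notin\Omega$ has probability at most $0.36$.
- The distance $d_\omega(x,Y)$ has mean at most $p_1$ and variance at most $k^{-2/3}/4$. It exceeds $p$ with probability at most $1/4$.
- Since $\operatorname{Var}F\le k/2$, the event $F<p_1N'-2\sqrt k$ has probability at most $1/8$.

With probability at least $1/4$, none of them occurs. Each outcome avoiding the third event has probability
$$\Big(\frac{p_1}{S-1}\Big)^F(1-p_1)^{N'-F}\le e^{-N'H(p_1)+O(\sqrt k)}\le e^{-N'\eta+O(k^{2/3})}.$$
So every $x\in B$ is within $d_\omega$-distance $p$ of at least $e^{N'\eta-O(k^{2/3})}$ words of $\Omega$. Each word is counted at most $\ell$ times. By (6) and (7),
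$$|B|\le\ell\exp\big(dI+(200\eta-\tfrac14)m+O(k^{2/3})\big).$$
Since $200\eta\le1/4$, this proves (5). ∎

**Remark 1.** For unique recall in this range of $p$, Theorem 1 and the Gilbert–Varshamov bound give $I(2p)\le\ln a_1(p)\le I(p)$. This is the familiar gap for ordinary codes of length $k$, and we do not close it.

## V. A Block Architecture That Exceeds the Bound

The restriction $p=O(1/S^2)$ in Theorem 1 is necessary. As in the first level of [1], we divide a pattern into $L$ blocks with local constraints. One constraint per block is enough.

**Theorem 2.** *Let $S\ge3$ and write $u=1-pS/(S-1)$. The equation*
$$2I(p)+\ln(1-u^2)=0$$
*has a unique root $p_c$ in $(0,1-1/S)$, and $S^2p_c\to1/2$ as $S\to\infty$. For all $p_c<p<1-1/S$ we have $a_\infty(p)>e^{I(p)}$.*

*Proof.* Denote the left side by $\Lambda(u)$, for $0\le u<1$. We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda(u)\to-\infty$ as $u\to1$. Also
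$$\tfrac12\Lambda''(u)=\frac{S-1}{(1+(S-1)u)(1-u)}-\frac{1+u^2}{(1-u^2)^2}.$$
This has the sign of $S-2-Su^2-2(S-1)u^3$. So $\Lambda$ is first strictly convex and then strictly concave. It therefore has one root in $(0,1)$, and it is positive exactly to the left of that root. At $p=c/S^2$ its value tends to $\ln(2c)$ as $S\to\infty$, which gives $S^2p_c\to1/2$.

Fix $p\in(p_c,1-1/S)$ and put $\theta=1-u^2$. Then
$$\theta^{-1/2}<e^{I(p)}.\tag{8}$$
Let $\mathsf N$ be the channel that keeps each symbol with probability $u$ and otherwise redraws it uniformly from $\mathcal S$. It changes a symbol with probability $p$. Let $V=(S^2-1)/12$ be the variance of a uniform symbol.

For even $q$ and $x\in\mathcal S^q$, put $s(x)=x_1-x_2+\dots-x_q$. Let $D_0$ consist of the words with $s(x)=0$ in which the count of every symbol is within $q^{3/4}$ of $q/S$.

We use the local limit theorem [24, Ch. VII] in the following form. Fix finitely many laws, each having as its support a finite interval of at least two integers. A sum of $q$ independent variables with laws from this list, with mean $\mu$ and variance $\sigma^2$, equals the integer $z$ with probability
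$$(2\pi\sigma^2)^{-1/2}\big(e^{-(z-\mu)^2/2\sigma^2}+o(1)\big).$$
The error is uniform in $z$ and in the choice of laws. Indeed, the characteristic function of the sum is at most $e^{-cqt^2}$ in modulus on $[-\pi,\pi]$, so dominated convergence applies in the inversion formula.

For $U$ uniform on $\mathcal S^q$, this theorem and Hoeffding's inequality give
$$\Pr[U\in D_0]=\frac{1+o(1)}{\sqrt{2\pi Vq}}.\tag{9}$$
We claim that, uniformly in $y\in\mathcal S^q$,
$$\Pr[\mathsf Ny\in D_0]\le\frac{1+o(1)}{\sqrt{2\pi\theta Vq}}.\tag{10}$$

Suppose first that some symbol count in $y$ differs from $q/S$ by more than $2q^{3/4}/u$. Its expected count in $\mathsf Ny$ then differs from $q/S$ by more than $2q^{3/4}$. Hoeffding's inequality bounds the probability in (10) by $e^{-2\sqrt q}$.

Otherwise the symbols of $y$ are asymptotically equidistributed, and
$$\operatorname{Var}s(\mathsf Ny)=(1+o(1))\,q\,\mathbb E\operatorname{Var}(\mathsf NU_1\mid U_1)=(1+o(1))\,q\,(V-u^2V).$$
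The local limit theorem then gives (10).

By (8)–(10), we can fix $q$ so large that
$$\rho:=\max_y\frac{\Pr[\mathsf Ny\in D_0]}{\Pr[U\in D_0]}<e^{I(p)}.$$
Let $D=D_0^L$. It has length $n=qL$ and rank at most $k=(q-1)L$. If $x$ is within distance $pn$ of $y\in\mathcal S^n$, then $\Pr[\mathsf Ny=x]\ge e^{-nH(p)}$. So the fraction of $D$ in the ball around $y$ is at most
$$\frac{e^{nH(p)}\Pr[\mathsf Ny\in D]}{|D|}\le e^{-nI(p)}\rho^L=\exp\big(-kI(p)-L(I(p)-\ln\rho)\big).$$
Apply Lemma 4 with a fixed positive $\epsilon<(I(p)-\ln\rho)/q$, and let $L\to\infty$. ∎

### A. Some remarks

Let $p^*(S)$ be the supremum of those $p'$ for which $a_\infty=e^{I}$ throughout $(0,p']$. Theorems 1 and 2 give, as $S\to\infty$,
$$\frac1{2500S^2}\le p^*(S)\le\frac{1/2+o(1)}{S^2}.$$

The construction also explains this scale. Adding one neuron together with one dense constraint leaves the rank unchanged. The neuron contributes $I(p)\approx\ln S$ to the logarithm of the capacity, while the constraint costs about $\frac12\ln\frac1{2p}$. The two balance at $p\approx1/(2S^2)$.

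## VI. Pattern Retrieval Capacity at Higher Noise

Lemma 3 needs nearly $S^k$ patterns. At higher noise we use a different consequence of low rank: the data set supports few polynomials of low degree.

For $0<r<1$, let $\pi_r$ be the law on $\mathcal S$ with $\pi_r(i)\propto r^i$, and let $\Psi(r)$ be its entropy. Put
$$\beta(r)=\frac{(1-\sqrt r)^2}{1+r}.$$

**Theorem 3.** *Let $A\subseteq\mathcal S^n$ have $\dim A\le k$. Suppose that $\|x-y\|_2^2\ge\Delta(S-1)^2n$ for all distinct $x,y\in A$, where $0<\Delta\le1/2$. If $0<r<1$ and $\epsilon:=2\Delta-\beta(r)>0$, then*
$$|A|\le\frac2\epsilon\;r^{-1-S\sqrt{k/\epsilon}}\;e^{k\Psi(r)}.$$

*Proof.* We may assume $k=\dim A\ge1$. Choose $k$ coordinates $z_1,\dots,z_k$ such that, on $A$, every coordinate is an affine function of these.

*Step 1: counting polynomials.* For $B\subseteq A$, let $P_t(B)$ be the space of functions on $B$ given by polynomials in $z$ of degree at most $t$. Order the monomials $z^\alpha$ by degree $|\alpha|$ and then lexicographically. Call $\alpha$ *standard* for $B$ if $z^\alpha$ is not, on $B$, a linear combination of earlier monomials.

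The standard monomials of degree at most $t$ form a basis of $P_t(B)$. A multiple of a nonstandard monomial is nonstandard, and each $z_i^S$ is nonstandard. So the standard exponents form a downward closed subset of $\mathcal S^k$.

Let $\alpha$ have law $\pi_r^{\otimes k}$, and put $\tau=\lceil\mathbb E|\alpha|+S\sqrt{k/\epsilon}\rceil$. Chebyshev's inequality gives
$$\Pr[|\alpha|\ge\tau]\le\epsilon/4.\tag{11}$$
Each exponent in $\mathcal S^k$ of degree at most $\tau$ has probability at least $e^{-k\Psi(r)}r^{\tau-\mathbb E|\alpha|}$. Hence
$$\dim P_\tau(A)\le r^{-1-S\sqrt{k/\epsilon}}\,e^{k\Psi(r)}.$$
It remains to show that $\dim P_\tau(A)\ge\kappa|A|$, where $\kappa=\epsilon/2$. Suppose not.

*Step 2: weights.* Take a minimal nonempty $B\subseteq A$ with $\dim P_\tau(B)<\kappa|B|$. Evaluating a basis of $P_\tau(B)$ at $x\in B$ gives a vector $w_x$. A proper subfamily indexed by $B'$ has rank $\dim P_\tau(B')\ge\kappa|B'|$, so the family is $\kappa$-spread.

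Take the weights $\mu_x$ of Lemma 1, and identify a function $f$ with the vector $(\sqrt{\mu_x}f(x))_{x\in B}$. The orthogonal projection $P$ onto $P_\tau(B)$ then has diagonal entries $P_{xx}=c_x\le\kappa$.

*Step 3: a three-term recurrence.* Let $\Pi_t$ be the orthogonal projection onto $P_t(B)\ominus P_{t-1}(B)$, where $P_{-1}(B)=0$. These projections sum to the identity. The rank $h_t$ of $\Pi_t$ is the number of standard exponents of degree $t$.

For $1\le j\le n$, let $X_j$ be the diagonal matrix with entries $2x_j/(S-1)-1$, $x\in B$. It has operator norm at most one and maps $P_t(B)$ into $P_{t+1}(B)$. As it is symmetric, $\Pi_sX_j\Pi_t=0$ for $|s-t|\ge2$. Using Frobenius norms, put
$$b_t=\frac1n\sum_j\|\Pi_{t+1}X_j\Pi_t\|_F^2,\qquad b_{-1}=0.$$
Since $\|X_j\Pi_t\|_F^2\le h_t$, we have
$$b_{t-1}+b_t\le h_t.\tag{12}$$

*Step 4: two estimates of a commutator.* Define
$$M=\sum_{t\le\tau}r^{t/2}\Pi_t,\qquad Q=\|M\|_F^2=\sum_{t\le\tau}r^th_t,$$
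$$\Gamma=\frac1{2n}\sum_j\|MX_j-X_jM\|_F^2.$$
As $M=PM$, the Cauchy–Schwarz inequality gives $M_{xx}^2\le P_{xx}\sum_yM_{xy}^2$. Thus $\sum_xM_{xx}^2\le\kappa Q$. Computing $\Gamma$ entry by entry,
$$\Gamma=\sum_{x\ne y}M_{xy}^2\,\frac{2\|x-y\|_2^2}{n(S-1)^2}\ge2\Delta(1-\kappa)Q\ge\big(\beta(r)+\epsilon/2\big)Q.$$

Now compute $\Gamma$ block by block. Using $r^t(1-\sqrt r)^2=\beta(r)(r^t+r^{t+1})$ and (12),
$$\Gamma=\sum_{t<\tau}r^t(1-\sqrt r)^2b_t+r^\tau b_\tau\le\beta(r)Q+r^\tau h_\tau.$$
Therefore $r^\tau h_\tau/Q\ge\epsilon/2$.

Let $\mathcal D$ be the set of standard exponents for $B$ of degree at most $\tau$. Then
$$r^\tau h_\tau/Q=\Pr\big[\,|\alpha|\ge\tau\mid\alpha\in\mathcal D\,\big].$$
Harris's inequality [25] states that, under a product measure on a product of chains, an increasing event and a decreasing event are nonpositively correlated. Since $\mathcal D$ is downward closed, (11) bounds this conditional probability by $\epsilon/4$. This is a contradiction. ∎

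**Corollary 1.** *(i) Let $S=2$ and fix $0<\delta<1/2$. Uniformly in $n$, a data set $A$ of real rank at most $k$ and Hamming distance at least $\delta n$ satisfies*
$$\ln|A|\le k\,h\big(\tfrac12-\sqrt{\delta(1-\delta)}\big)+o(k).$$
*(ii) For every $S\ge2$ and $0<p\le1/4$, we have $a_1(p)\le Se^{-p/16}$.*

*Proof.* Hamming distance $\delta n$ allows $\Delta=\delta/(S-1)^2$.

(i) With $\xi=r/(1+r)$, we have $\Psi(r)=h(\xi)$ and $\beta(r)=1-2\sqrt{\xi(1-\xi)}$. Theorem 3 applies to every fixed $\xi<\frac12$ with $\xi>\frac12-\sqrt{\delta(1-\delta)}$. Let $k\to\infty$, and then let $\xi$ decrease to this value.

(ii) Unique recall forces distance greater than $2pn-1$. Since $n\ge k$, any fixed $\delta<2p$ is admissible for large $k$. Take $r=e^{-t}$ with $t=4\sqrt\delta/(S-1)$. Then
$$\beta(r)=1-1/\cosh(t/2)<t^2/8=2\Delta .$$
For $0\le s\le t$, every atom of $\pi_{e^{-s}}$ has mass at least $e^{-3}/S$. Its variance $V_s$ is thus at least $e^{-3}(S^2-1)/12$. Hence
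$$\ln S-\Psi(r)=\int_0^tsV_s\,ds\ge\tfrac23e^{-3}\delta\ge\delta/32 .$$
Let $\delta\to2p$. ∎

### A. Comparison with Previous Work

Table I compares upper bounds on $k^{-1}\log_2|A|$, as $k\to\infty$, for binary data sets of rank $k$ and unrestricted length.

The greedy construction gives spherical codes in $\mathbb R^k$ with inner products at most $1-2\delta$ and size $(4\delta(1-\delta))^{-k/2+o(k)}$. The second row records this exponent. No argument that treats the patterns only as a spherical code can go below it.

**Table I.** Bits per dimension at relative distance $\delta$ (rounded).

| Method | $\delta=2\cdot10^{-4}$ | $\delta=0.05$ | $\delta=0.1$ |
|---|---|---|---|
| Counting [5] | 1 | 1 | 1 |
| Limit of any spherical code bound | 5.144 | 1.198 | 0.737 |
| This paper | 0.9985 (Thm. 1) | 0.858 (Cor. 1) | 0.722 (Cor. 1) |

## VII. Future Works

The constants in Theorems 1 and 2 are far apart. It is natural to ask whether $p^*(S)$ equals $p_c$ for $S\ge3$.

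For $S=2$ the function $\Lambda$ is negative on $(0,1)$, so the argument of Section V gives no gain. We conjecture that $a_\infty(p)=2e^{-h(p)}$ for all $p<1/2$. Theorem 1 proves this only for $p\le10^{-4}$.

It is also open whether the improved binary bounds of [12], [13] hold with real rank in place of length.
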